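# The Price of Controlling the Probability of Negative Transfer in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** Transfer learning (TL) fits a model for a target patient with help from source patients. Negative transfer occurs when the fitted model predicts worse than single learning (SL) on the target's own data. We study the cost of keeping its probability below $\alpha$ for every possible target. We assume a Gaussian linear model with fixed design, known noise variance, and test covariates in the span of the training covariates. SL may be any convex-penalized least squares fit, including LASSO.

We prove that every TL procedure, however irregular, has a randomized counterpart with this guarantee. Its expected error at each target grows by at most order $V\log(e/\alpha)$, times a logarithmic factor. Here $V^2$ is at most the expected error of SL, in noise units, plus its degrees of freedom. The counterpart is explicit for posterior means over finitely many sources and nonconstructive in general.

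For least squares with $d$ predictors and matching training and test covariances, we prove more. The bound is sharp up to the logarithmic factor when $\alpha\le d^{-4}$ and $\log(1/\alpha)\le\sqrt d$. The cost is negligible for all procedures exactly when $\log(1/\alpha)=o(\sqrt d)$. For one source with an isotropic Gaussian discrepancy, we find the exact asymptotic trade-off between gain and $\alpha$, and a tuning rule that attains it.

**Note to Practitioners—** A patient receives one fitted model, so an improvement on average does not say how likely that model is to be harmful. Under the model above, the methods in this paper let the user fix that probability in advance. The guarantee does not require the sources to resemble the target, and no data are held out. The paper is theoretical and reports no experiments.

## I. INTRODUCTION

Remote monitoring of a disease requires a model that converts device readings into a clinical score. Patients differ, and each supplies few labeled readings, so it is natural to borrow the coefficients fitted to other patients.

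Yoon and Li [1] studied this problem for Parkinson's disease. For orthogonal designs, they showed that Bayesian parameter transfer (BPT) increases the expected test error once its tuning parameter passes an unknown threshold. Their positive TL (PTL) method backs away from the best validated tuning by a one-standard-error (OSE) rule. They evaluate it by two numbers: the percentage of negative transfer and the average reduction in error.

This leaves a basic question open. If the first number must be at most $\alpha$ for every target, how much of the second can be kept? Our contributions are as follows.

### A. Theory

Theorem 1 bounds the cost for an arbitrary TL procedure and any convex-penalized SL baseline. For fixed $\alpha$, it is roughly the square root of the baseline's error plus its degrees of freedom. For least squares with matching covariances, Theorem 2 gives a lower bound and locates the threshold at which the cost stops being negligible. In the same setting, Theorem 3 solves the one-source problem asymptotically, with exact constants.

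### B. Algorithm

Algorithm 1 guards a posterior mean over a finite pool of sources. Theorem 3 supplies an explicit cap on the amount of transfer, which can replace the OSE rule for isotropic designs. Algorithm 2 guards any choice among $K$ sparse or nonsparse BPT fits against least squares, at a dimension-free cost of order $\log(eK/\alpha)$.

### C. Scope

All results use the model of Section III, with the sources regarded as fixed. A logarithmic gap remains between Theorems 1 and 2, and Theorem 2 does not cover a fixed $\alpha$.

Section II discusses earlier work, Section III sets up the model, Section IV states the results, and Section V concludes. The proofs are in the Appendix.

## II. RELATED WORK

### A. Transfer Learning

High-dimensional TL methods can select sources and attain improved rates [2], [3]. Lim and Kolar [4] cap the error at the target-only rate, and point out that this is not a comparison of realized losses. Lin and Li [5] use a validation fold to match the target-only predictor up to a remainder. Such guarantees limit the size of negative transfer but leave its frequency uncontrolled.

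### B. Negative Transfer

Shrinkage can beat least squares in expectation at every parameter [6], also with several shrinkage targets [7], [8] or with source summaries [9]. Stein-type estimators can also be closer to the truth with probability above one half [10]. Section III shows that a rule which always shrinks cannot guarantee more than one half.

The closest work is the c-value of Trippe, Deshpande, and Broderick [11], and the criterion used here is theirs. They derive bounds for affine estimators, with approximate extensions to other cases. To our knowledge, no earlier result treats arbitrary procedures or identifies the optimal cost.

Several of our tools are classical. Lemma 1 is the Gaussian change-of-variables formula, as in [12]. We also use the second-order Stein identity [13], [14], Bayes duality in the manner of [15], and random coding as in [16]. The new step is to follow a flow along which the posterior gain is nearly conserved, and to turn its expansion of volume into a certificate.

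## III. INTRODUCTION TO THE PARAMETER TRANSFER MODEL

The target's responses are $Xw+\varepsilon$, where $X\in\mathbb R^{n\times Q}$ is fixed, $\varepsilon\sim N(0,\sigma^2I)$, and $\sigma$ is known. Let $d$ be the rank of $X$, and let the columns of $U$ be an orthonormal basis of its column space. Multiplying the responses by $U^T/\sigma$ gives the sufficient statistic
$$Y=\theta+Z,\qquad Z\sim N(0,I_d),\qquad \theta=U^TXw/\sigma .$$
An estimate $\hat w$ corresponds to $\delta=U^TX\hat w/\sigma$.

Assume that the test covariates lie in the row space of $X$, which is automatic when $d=Q$. The test error of $\hat w$ is then
$$\sigma^2+\gamma\|\delta-\theta\|_\Gamma^2,\qquad \|v\|_\Gamma^2=v^T\Gamma v,$$
where the test covariance determines $\gamma>0$ and a known matrix $0\preceq\Gamma\preceq I$. If that covariance is $X^TX/n$, then $\Gamma=I$ and $\gamma=\sigma^2/n$. We measure error in units of $\gamma$.

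A *rule* is a possibly randomized estimator of $\theta$. Its risk is $R(\theta,\delta)=E_\theta\|\delta-\theta\|_\Gamma^2$.

The SL baseline $\delta_0$ is the proximal map of a closed proper convex function. This covers least squares, where $\delta_0(Y)=Y$, as well as ridge regression, LASSO, and the elastic net. By [17], $\delta_0$ is 1-Lipschitz, its Jacobian is symmetric with $0\preceq\nabla\delta_0\preceq I$ almost everywhere, and
$$r(y):=y-\delta_0(y)=\nabla H(y)\quad\text{for a convex function }H. \tag{1}$$
The BPT fit of [1], with penalty $\lambda_1\|w\|_1+\lambda_2\|w-\mu\|^2$ and a fixed source vector $\mu$, is also a proximal map.

**Definition (Safe Transfer):** A rule $\delta$ is *$\alpha$-safe*, $0<\alpha<1$, if
$$P_\theta\big(\|\delta-\theta\|_\Gamma>\|\delta_0(Y)-\theta\|_\Gamma\big)\le\alpha\quad\text{for every }\theta\in\mathbb R^d .$$
Its *gain* is $R(\theta,\delta_0)-R(\theta,\delta)$. Throughout, $L=\log(1/\alpha)$.

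To see what this definition excludes, take $\Gamma=I$ and $\delta_0(Y)=Y$. Draw $\theta\sim N(0,(b^{-1}-1)I)$ with $0<b<1$. Then $Y\sim N(0,I/b)$ and $Z\mid Y\sim N(bY,(1-b)I)$. For a rule $Y-a$ with $a\ne0$,
$$P(\text{negative transfer}\mid Y,a)\ge\Phi\left(\frac{\|a\|/2-b\|Y\|}{\sqrt{1-b}}\right), \tag{2}$$
where $\Phi$ is the standard normal distribution function. Letting $b\to0$ shows that a rule which always moves away from least squares is not $\alpha$-safe for any $\alpha<1/2$. This includes the James–Stein estimator.

## IV. DEVELOPMENT OF THE PROPOSED SAFE TRANSFER APPROACH

### A. Price of Safety for an Arbitrary Procedure

Define
$$V(\theta)^2=R(\theta,\delta_0)+E_\theta\operatorname{tr}\big[(\Gamma\nabla\delta_0)^2\big],\qquad
\Pi(\theta)=125\,(L+1)\,V(\theta)\log\Big(e+\frac{V(\theta)}{L+1}\Big).$$

**Theorem 1 (Every Procedure Can Be Made Safe):** Let $\delta_0$ and $\Gamma$ be as in Section III. For every rule $\delta$ and every $\alpha\in(0,1)$, there is a randomized $\alpha$-safe rule $\delta^*$ such that
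$$R(\theta,\delta^*)\le R(\theta,\delta)+\Pi(\theta)\quad\text{for every }\theta .$$

The proof is in Appendix A. The rule $\delta$ need not be smooth, so it may screen sources and tune by cross-validation. The comparison is with its risk on the full sample, and the cost does not depend on the number of sources.

The trace term in $V^2$ is at most the degrees of freedom $E_\theta\operatorname{tr}\nabla\delta_0$. For LASSO, this is at most the expected number of selected predictors [18], so $Q$ does not enter the bound explicitly. For least squares, $V^2\le2\operatorname{tr}\Gamma=2R(\theta,\delta_0)$.

The main step of the proof is explicit. Let $\delta_\pi$ be the posterior mean under a finitely supported prior $\pi$, such as the uniform distribution on a pool of sources. Define the following functions of $y$:
$$g=\delta_0-\delta_\pi,\qquad q=\|g\|_\Gamma^2,\qquad S=\operatorname{tr}(\Gamma\nabla g)+(\delta_\pi-y)^T\Gamma g,$$
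$$D=-\frac{2(\Gamma g)^T(\nabla g)\,\Gamma g}{q^2},\qquad \zeta=D_++\frac{|S|}{q}.$$

**Algorithm 1: Guard for a Pool of Sources**

*Input:* $Y$, $\delta_0$, $\pi$, $\Gamma$, and $\alpha$. Set $\Delta=4(L+1)$.

1. If $q(Y)\le2\Delta^2$, return $\delta_0(Y)$.
2. Solve $\dot y_s=\Gamma g(y_s)/q(y_s)$ from $y_0=Y$, for $0\le s\le\Delta$.
3. If $\int_0^s\zeta(y_u)\,du$ reaches $1/4$, stop and return $\delta_0(Y)$.
4. Otherwise return $\delta_0(Y)-a$, where
$$a=\frac{q(Y)}{\Delta}\int_0^\Delta\frac{g(y_s)}{q(y_s)}\,ds .$$

The next theorem shows that the square-root cost is necessary.

**Theorem 2 (Lower Bound):** Let $\Gamma=I$ and $\delta_0(Y)=Y$. There are absolute constants $c,d_0>0$ such that, for $d\ge d_0$ and $\alpha\le d^{-4}$, some posterior mean $\delta$ over a finite pool of sources satisfies
$$\sup_\theta\,[R(\theta,\delta^*)-R(\theta,\delta)]\ge c\min\{d,L\sqrt d\}$$
for every $\alpha$-safe rule $\delta^*$.

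See Appendix B. In this setting SL has risk $d$ and $V^2=2d$. Together, Theorems 1 and 2 show that *all procedures can be made $\alpha$-safe at a uniform cost $o(d)$ if and only if $L=o(\sqrt d)$*. For the "only if" part, note that $L\ge\epsilon\sqrt d$ implies $\alpha\le d^{-4}$ for large $d$.

### B. Exact Trade-Off for One Source

One source permits a much smaller $\alpha$. Keep $\Gamma=I$ and $\delta_0(Y)=Y$, assume $d\ge2$, and translate the source to the origin. Put $\rho=\|Y\|$. A step of length $s$ toward the source gives the estimate $(1-s/\rho)Y$. When $X^TX=nI$, nonsparse BPT with the tuning parameter $\lambda$ of [1] takes the step $s=\rho\lambda/(1+\lambda)$.

Let $h=h(\rho)>0$ solve
$$(d-1)\Big[\log\Big(1+\frac h\rho\Big)-\frac h{\rho+h}\Big]+\frac{h^2}2=L, \tag{3}$$
and define the cap
$$\bar s(\rho)=2\Big[\frac{d-1}{\rho+h}-h\Big]_+ .$$
For $b,x\ge0$, reading $b^{-1}\log(1+bt)$ as $t$ when $b=0$, put
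$$\Psi(b,x)=\sup_{t>0}\Big\{\frac{2[b^{-1}\log(1+bt)-x]}{t}-t\Big\}.$$

**Theorem 3 (Optimal Back-Off):** In this setting, the following hold.

1. For every $\theta$, with probability at least $1-\alpha$, no step $s\in[0,\bar s(\rho)]$ causes negative transfer.
2. Let $\theta\sim N(0,(b^{-1}-1)I)$ with $0<b\le1$, so that the best unconstrained average gain is $G=db$. As $G\to\infty$, the supremum of the average gain over all $\alpha$-safe rules is
$$G\,\big(2k_*-k_*^2+o(1)\big),\qquad k_*=\min\{1,\Psi(b,L/G)_+\},$$
uniformly in $b$ and $\alpha$. The step $s=\min\{\bar s(\rho),d/\rho,\rho\}$ attains this value without knowing $b$.

The proof is in Appendix C. By part 1, $\lambda$ may be tuned in any way and then capped.

For a perfect source, $b=1$ and part 2 has two thresholds. Asymptotically, the whole gain survives exactly when $L/d\le0.0676\ldots$. None of it survives exactly when
$$L/d\ge\log\frac{1+\sqrt5}2-\frac{3-\sqrt5}4=0.2902\ldots$$

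As an illustration, take $d=16$, the number of voice features in [1], and $\alpha=0.05$. At the typical distance $\rho=4$ from a perfect source, $h\approx1.97$ and $\bar s\approx1.09$. This step removes about 47% of the estimation error.

### C. A Dimension-Free Guard for Sparse and Nonsparse BPT

Let SL be least squares, and allow any $0\preceq\Gamma\preceq I$. Fix proximal maps $\delta_1,\dots,\delta_K$ in advance, for example BPT fits over a grid of sources and values of $(\lambda_1,\lambda_2)$.

**Algorithm 2: Guard for BPT**

*Input:* $Y$, the $K$ fits, $\Gamma$, and $\alpha$. Set $\Lambda=\log(K/\alpha)$.

1. Select an index $j$ by any method, which may use all the data.
2. Compute $g_j=Y-\delta_j(Y)$, $q_j=\|g_j\|_\Gamma^2$, and $\nu_j=\operatorname{tr}(\Gamma\nabla g_j)$.
3. Set $B_j=0.94\nu_j-q_j/16-8\Lambda$.
4. Let $c$ be the largest element of $\{1/2,1\}$ with $B_j\ge cq_j/2$, or zero if there is none. Return $Y-cg_j$.

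**Theorem 4:** In this setting, Algorithm 2 is $\alpha$-safe. For every $\theta$ and $\beta\in(0,1)$, with probability at least $1-\beta$, its loss exceeds that of the selected fit by at most $19\Lambda+16\log(K/\beta)$. Its risk exceeds that of the selected fit by at most $35\Lambda+16$.

See Appendix D. The order $\log(1/\alpha)$ is necessary even for $K=1$. Indeed, take $\delta_1\equiv0$, $b=1$, and $d=\lfloor3L\rfloor$ in Theorem 3. As $L\to\infty$, every safe rule loses at least $(3-o(1))L$ at $\theta=0$.

## V. CONCLUSION

In the Gaussian linear model of Section III, the probability of negative transfer can be controlled for every TL procedure against any convex-penalized baseline. For least squares with matching covariances, the worst-case cost becomes comparable to the SL error when $\log(1/\alpha)$ reaches order $\sqrt d$. With one perfect source, this happens only at order $d$. Open problems include the logarithmic gap, the worst-case order for fixed $\alpha$, and an efficient construction for arbitrary procedures.

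## APPENDIX

Write $\phi$ for the $N(0,I_d)$ density. We often use $\|\Gamma v\|\le\|v\|_\Gamma$.

### A. Proof of Theorem 1

We first establish two lemmas.

**Lemma 1:** Let $T(y)=y+h(y)$ be injective and locally Lipschitz on an open set containing a Borel set $A$. Put $J=|\det\nabla T|$. For every $\theta$ and $x>0$,
$$P_\theta\big(Y\in A,\ Z^Th(Y)\le\log J(Y)-\tfrac12\|h(Y)\|^2-x\big)\le e^{-x}.$$

*Proof:* By a change of variables,
$$E_\theta\big[1_A\,J\,e^{-Z^Th-\|h\|^2/2}\big]=\int_A\phi(T(y)-\theta)J(y)\,dy\le1 .$$
Apply Markov's inequality. ∎

**Lemma 2:** For every finitely supported $\pi$, Algorithm 1 is $\alpha$-safe, and its Bayes risk exceeds that of $\delta_\pi$ by at most $\int\Pi\,d\pi$.

*Proof:* Let $m(y)=\int\phi(y-\theta)\,d\pi(\theta)$. Unsubscripted expectations use the joint law of $(\theta,Y)$. Differentiation gives
$$\nabla\log m=\delta_\pi-y=-(g+r),\qquad \nabla\delta_\pi=\operatorname{Cov}(\theta\mid Y=y)\succeq0 .$$
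Hence $\log m+\|y\|^2/2$ is convex, and $g$ is Lipschitz with $\nabla g\preceq I$. Since $E[\delta_0-\theta\mid Y]=g$, a rule $\delta_0-a$ has conditional gain
$$2a^T\Gamma g-\|a\|_\Gamma^2. \tag{4}$$
For $\delta_\pi$ this equals $q$. We proceed in four steps.

*1) Bound the Total of $\zeta$:* Consider the field
$$F=m\Gamma g=\int\Gamma(\delta_0(y)-\theta)\,\phi(y-\theta)\,d\pi(\theta).$$
Taking the divergence of both expressions gives
$$\operatorname{div}F=mS,\qquad S=E[\xi\mid Y],\qquad \xi=\operatorname{tr}(\Gamma\nabla\delta_0)-Z^T\Gamma(\delta_0-\theta).$$
The second-order Stein identity [13], [14] states that every Lipschitz $f:\mathbb R^d\to\mathbb R^d$ satisfies
$$E(Z^Tf(Z)-\operatorname{div}f(Z))^2=E\|f(Z)\|^2+E\operatorname{tr}[(\nabla f(Z))^2].$$
It follows that
$$E_\theta\xi^2\le V(\theta)^2. \tag{5}$$

On $\Omega=\{q>\Delta^2\}$, put $v=\Gamma g/q$. Then $F=mqv$, $g^Tv=1$, and $D=-v^T\nabla\log q$. Because $\nabla g\preceq I$,
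$$v^T\nabla q\le2,\qquad\text{that is,}\qquad D\ge-2/q. \tag{6}$$
Let $\psi=[\log(q/\Delta^2)]_+$. The field $\psi F$ is locally Lipschitz, and both it and its divergence have Gaussian decay. Thus $\int\operatorname{div}(\psi F)=0$, which reads $\int_\Omega mqD=E[\psi S]$. By (6), $D_+\le D+2/q$. Therefore
$$\mathcal I:=\int_\Omega mq\zeta\le E[(1+\psi)|S|]+2P(q>\Delta^2). \tag{7}$$

*2) Carry the Bound Along the Flow:* The field $v$ is locally Lipschitz on $\Omega$, with speed at most $1/\Delta$. We use the following standard facts about such flows [19]. The map $y\mapsto y_s$ is injective and locally bi-Lipschitz on its open domain, and for almost every $y$ its Jacobian is
$$J_s=\exp\int_0^s\operatorname{div}v(y_u)\,du .$$
By Fubini's theorem, almost every trajectory spends zero time where the derivatives above fail to exist. On the exceptional null set, let the algorithm return $\delta_0$.

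Put $\omega_s=m(y_s)q(y_s)J_s$. Then
$$\frac d{ds}\log q(y_s)=-D(y_s),\qquad \frac d{ds}\log\omega_s=\frac{S(y_s)}{q(y_s)} .$$
With $\kappa_s=\int_0^s\zeta(y_u)\,du$, we obtain
$$q(y_s)\ge e^{-\kappa_s}q(y),\qquad \omega_s\ge e^{-\kappa_s}\omega_0. \tag{8}$$
In particular, a trajectory from $\Omega_1=\{q>2\Delta^2\}$ stays in $\Omega$ while $\kappa_s\le1/4$, so the algorithm is well defined.

Let $\tau\le\Delta$ be the time at which it stops, and put $\kappa=\kappa_\tau$. It transfers on $A=\{y\in\Omega_1:\kappa<1/4\}$, and $\kappa=1/4$ on $\Omega_1\setminus A$. By (8) and a change of variables at each time $s$,
$$\int_{\Omega_1}mq\kappa\le e^{1/4}\int_0^\Delta\!\!\int_{\Omega_1\cap\{\tau>s\}}(mq\zeta)(y_s)\,J_s\,dy\,ds\le e^{1/4}\Delta\,\mathcal I. \tag{9}$$

*3) Prove Safety:* For $y\in A$, set $h=y_\Delta-y$, and evaluate $q,g,r$ at $y$. Then $\Gamma a=qh/\Delta$. By (8) and $q>2\Delta^2$,
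$$\|a\|_\Gamma^2\le e^\kappa q,\qquad \|h\|^2\le e^\kappa\Delta^2/q<1. \tag{10}$$
Integrating $\nabla\log m$ along the trajectory and using (1) gives
$$\log m(y)-\log m(y+h)=\Delta+H(y+h)-H(y)\ge\Delta+r^Th. \tag{11}$$
By (6), $q(y+h)\le q+2\Delta$. Combining this with (8) and (11),
$$\log J_\Delta\ge\Delta+r^Th-\kappa-2\Delta/q\ge\Delta+r^Th-\tfrac12 .$$

Now fix any $\theta\in\mathbb R^d$, whether or not it lies in the support of $\pi$. Apply Lemma 1 to $y\mapsto y_\Delta$ with $x=L$. Outside an event of probability $\alpha$, whenever $Y\in A$,
$$(\delta_0-\theta)^Th=Z^Th-r^Th\ge\Delta-1-L=3\Delta/4 .$$
The realized reduction in loss is then
$$2(\delta_0-\theta)^T\Gamma a-\|a\|_\Gamma^2\ge(3/2-e^{1/4})\,q>0 .$$
Off $A$ the algorithm returns $\delta_0$. Hence it is $\alpha$-safe.

*4) Bound the Lost Gain:* By convexity of $\log m+\|y\|^2/2$, the left side of (11) is at most $(g+r)^Th+\|h\|^2/2$. Thus $g^Th\ge\Delta-\|h\|^2/2$. By (4) and (10), the conditional gain on $A$ is at least
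$$2q-e^\kappa\Delta-e^\kappa q\ge q-4\kappa q-\sqrt q .$$
On $\Omega_1\setminus A$, the lost gain is $q=4\kappa q$. Off $\Omega_1$, it is $q\le\sqrt2\,\Delta\sqrt q$. Since $\Delta\ge4$, we also have $P(q>\Delta^2)\le E\sqrt q/4$. By (7) and (9), the excess Bayes risk is at most
$$\sqrt2\,\Delta\,E\sqrt q+4e^{1/4}\Delta\,\mathcal I\le5.2\,\Delta\,E\big[(1+\psi)(\sqrt q+|S|)\big]. \tag{12}$$

Let $N=|\xi|+\|\delta_0-\theta\|_\Gamma$. Then $\sqrt q+|S|\le E[N\mid Y]$, and $E_\theta N^2\le4V(\theta)^2$ by (5). The function $f(u)=u[1+2\log(1+u/\Delta)]$ is increasing and convex. Jensen's inequality therefore bounds (12) by $5.2\Delta\,Ef(N)$.

For fixed $\theta$, apply Jensen's inequality again, now under the law weighted by $N$:
$$E_\theta\Big[N\log\Big(1+\frac N\Delta\Big)\Big]\le E_\theta N\,\log\Big(1+\frac{4V^2}{\Delta E_\theta N}\Big)\le2V\log\Big(1+\frac{2V}\Delta\Big).$$
The last step uses $E_\theta N\le2V$ and the monotonicity of $u\log(1+c/u)$. The case $E_\theta N=0$ is trivial. Finally,
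$$10.4\,\Delta V\,[1+2\log(1+2V/\Delta)]\le\Pi(\theta).\qquad∎$$

We now prove the theorem. Put $B(\theta)=R(\theta,\delta)+\Pi(\theta)$. If $B$ is infinite everywhere, take $\delta^*=\delta_0$. Otherwise choose $\theta_1,\theta_2,\dots$ so that the points $(\theta_i,B(\theta_i))$ are dense in the finite part of the graph of $B$.

Fix $k$. Let $\mathcal C\subset\mathbb R^k$ consist of the vectors that are coordinatewise at least $(R(\theta_i,\delta'))_{i\le k}$ for some $\alpha$-safe rule $\delta'$. This set is nonempty and upward closed. It is convex because random mixtures of safe rules are safe.

Suppose that $(B(\theta_i))_{i\le k}$ lies outside the closure of $\mathcal C$. Separation then gives a prior $\pi$ on these points under which every safe rule with finite risks has Bayes risk greater than $\int B\,d\pi$. But Algorithm 1 has finite risks by (10), and $\delta_\pi$ has Bayes risk at most that of $\delta$. This contradicts Lemma 2. Hence some $\alpha$-safe rule $\delta^{(k)}$ satisfies
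$$R(\theta_i,\delta^{(k)})\le B(\theta_i)+1/k\qquad(i\le k).$$

Projecting $\delta^{(k)}$ onto the range of $\Gamma$ changes no loss. After this projection, the laws of $(Y,\delta^{(k)})$ under $\theta_1$ are tight. A weak subsequential limit has the same $Y$-marginal, so disintegrating it defines a randomized rule $\delta^*$.

For each $\theta$, the loss and the indicator of negative transfer are nonnegative and lower semicontinuous in $(y,\delta)$. They remain so after multiplication by the likelihood ratio $\phi(y-\theta)/\phi(y-\theta_1)$. By the portmanteau theorem, $\delta^*$ is $\alpha$-safe and $R(\theta_i,\delta^*)\le B(\theta_i)$ for all $i$.

By Fatou's lemma, $R(\cdot,\delta^*)$ is lower semicontinuous. Density in the graph extends the inequality to every $\theta$ with $B(\theta)<\infty$. ∎

### B. Proof of Theorem 2

Put $\ell=\min\{L,\sqrt d\}$, so that $\ell\ge4\log d$ for large $d$.

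*1) Construct the Sources:* Draw $M=10^d$ sources $\theta_j$ independently from $N(0,99I)$. Let $m$ and $\delta$ be the marginal density and posterior mean under the uniform prior on them. Let $\bar m$ be the $N(0,100I)$ density, and put $f=m/\bar m$.

By symmetry, we may take $Y=\theta_1+Z$ when averaging over the sources. Then $f(Y)=e^W+f_1$, where
$$W=\frac12\Big(\frac{\|Y\|^2}{100}-\|Z\|^2\Big),\qquad f_1=\sum_{j\ge2}\frac{\phi(Y-\theta_j)}{M\bar m(Y)} .$$
The variable $W$ is a sum of $d$ independent copies of a fixed, centered, nondegenerate variable with finite third moment. By the Berry–Esseen theorem,
$$P(\ell/4\le W\le\ell/2)\ge(c_1\ell-C_1)/\sqrt d$$
for absolute constants $c_1,C_1>0$. Since $Ef_1\le1$, we also have $P(f_1>e^{\ell/2})\le d^{-2}$.

Next, $\|\delta(Y)-\theta_1\|\le e^{-W}f_2$, where
$$f_2=\sum_{j\ge2}\|\theta_j-\theta_1\|\,\frac{\phi(Y-\theta_j)}{M\bar m(Y)} .$$
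The mean of $f_2$ is at most the expected distance between two independent posterior draws under the prior $N(0,99I)$. Hence $Ef_2\le\sqrt{2d}$, and
$$P\big(W\ge\ell/4,\ \|\delta(Y)-\theta_1\|>\sqrt d/4\big)\le4\sqrt2/d .$$
Finally, $\|Z\|\ge3\sqrt d/4$ and $\|Y\|\le12.5\sqrt d$, except with probability exponentially small in $d$.

For large $d$, we can therefore fix the sources so that the set
$$\mathcal E=\{y:\ f(y)\le2e^{\ell/2},\ \|y-\delta(y)\|\ge\sqrt d/2,\ \|y\|\le12.5\sqrt d\}$$
has $m$-probability at least $c_2\ell/\sqrt d$, with $c_2>0$ absolute.

*2) Apply Safety:* Let $\delta^*=Y-a$ be $\alpha$-safe, and consider the event
$$\mathcal F=\{Y\in\mathcal E,\ \|a\|>\sqrt d/4\}.$$
Under the prior $N(0,99I)$, inequality (2) with $b=1/100$ shows that negative transfer has conditional probability at least $1/2$ on $\mathcal F$. So $\mathcal F$ has probability at most $2\alpha$ when $Y\sim\bar m$. When $Y\sim m$, its probability is at most $4\alpha e^{\ell/2}\le4d^{-2}$.

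If $Y\in\mathcal E$ and $\mathcal F$ fails, then $\|\delta^*-\delta\|\ge\sqrt d/4$. Since $\delta$ is the posterior mean,
$$\frac1M\sum_j[R(\theta_j,\delta^*)-R(\theta_j,\delta)]=E\|\delta^*-\delta\|^2\ge\frac d{16}\Big(\frac{c_2\ell}{\sqrt d}-\frac4{d^2}\Big).$$
For large $d$, this is at least $c\,\ell\sqrt d$. ∎

### C. Proof of Theorem 3

*1) Prove Safety:* The function $\log(1+u)-u/(1+u)$ increases from zero for $u>0$. Thus (3) has a unique root, which is smooth and increasing in $\rho$. The map $T(y)=(\rho+h)y/\rho$ is therefore injective off the origin, and
$$J=(1+h')(1+h/\rho)^{d-1}\ge(1+h/\rho)^{d-1}.$$
By Lemma 1 and (3), with probability at least $1-\alpha$,
$$h\,\frac{Z^TY}\rho\ge(d-1)\log\Big(1+\frac h\rho\Big)-\frac{h^2}2-L=\frac{(d-1)h}{\rho+h}-h^2 .$$
A step $s$ reduces the loss by $s(2Z^TY/\rho-s)$. This is nonnegative for all $s\in[0,\bar s]$ on the same event.

*2) Attain the Trade-Off:* To prove uniformity, it suffices to treat sequences along which $b\to b_\infty\in[0,1]$ and $L/G\to x_\infty\in[0,\infty]$. The bounds $u-u^2/2\le\log(1+u)\le u$ give
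$$2-2\sqrt{2x(1+b)}\le\Psi(b,x)\le2-2\sqrt{2x}.$$
Thus $\Psi$ is continuous at $x=0$ and negative for $x>1/2$. For $x>0$ it is continuous because its maximizer stays locally in a compact subset of $(0,\infty)$. Hence $k_*$ converges to some $k_\infty$.

Equation (3) is the first-order condition for the unique maximum of $2[(d-1)\log(1+h/\rho)-L]/h-h$ over $h>0$. The positive part of this maximum is $\bar s$. With $\hat b=(d-1)/\rho^2$ and $\hat G=(d-1)\hat b$, the substitution $h=t\sqrt{\hat G}$ gives
$$\bar s=\sqrt{\hat G}\;\Psi(\hat b,L/\hat G)_+ .$$
Now $b\rho^2\sim\chi_d^2$ and $d\ge G\to\infty$. So $\hat b/b$, $\hat G/G$, and $b\rho/\sqrt G$ tend to one in probability, and the stated step satisfies $s/\sqrt G\to k_\infty$ in probability.

Its conditional gain is $2sb\rho-s^2$. Both $b^2\rho^2/G$ and $s^2/G\le d/(b\rho^2)$ are uniformly integrable for large $d$. The average gain is therefore $G(2k_\infty-k_\infty^2+o(1))$.

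*3) Prove Optimality:* No rule gains more than $G$, so assume $k_\infty<1$ and fix $k\in(k_\infty,1)$. Let $t\in(0,1)$ solve $1/(1+bt)=t+k/2$. Put
$$p=1+bt,\qquad \tilde b=b/p^2,\qquad \eta=b^{-1}\log p-(t^2+kt)/2 .$$
Both $t$ and $1-\tilde b$ are bounded away from zero. Since $k>k_\infty$, the definition of $\Psi$ shows that the limit of $\eta$ is strictly below $x_\infty$.

Let $Y-a$ be any $\alpha$-safe rule, and define
$$\mathcal F=\{\|a\|\ge k\sqrt G,\ |b\rho^2-d|\le G^{1/4}\sqrt d\}.$$
We test safety under the prior with parameter $\tilde b$. Since $1-p^{-2}\le2b$, the logarithm of the ratio of the $N(0,I/\tilde b)$ density to the $N(0,I/b)$ density is, on $\mathcal F$,
$$-d\log p+\frac{(1-p^{-2})b\rho^2}2=-G\Big[\frac{\log p}b-\frac{2t+bt^2}{2p^2}\Big]+o(G).$$
Also $p^{-2}-k/2=t(1-\tilde b)$. By (2) and the Gaussian tail formula, the conditional probability of negative transfer on $\mathcal F$ is at least
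$$\exp\{-Gt^2(1-\tilde b)/2-o(G)\}.$$
The two coefficients of $-G$ sum to $b^{-1}\log p+t^2/2-t/p=\eta$. Hence, with $P$ computed under the original prior,
$$e^{-L}\ge P(\mathcal F)\,e^{-G\eta-o(G)} .$$
This forces $P(\mathcal F)\to0$. The second condition in $\mathcal F$ holds with probability tending to one, so $P(\|a\|\ge k\sqrt G)\to0$.

The conditional gain is at most $2\|a\|b\rho-\|a\|^2\le b^2\rho^2$. By uniform integrability, the event $\|a\|\ge k\sqrt G$ contributes at most $o(G)$. On its complement, the conditional gain is at most
$$(2k-k^2)G+2\sqrt G\,|b\rho-\sqrt G| .$$
Take expectations and let $k\downarrow k_\infty$. ∎

The thresholds after Theorem 3 are the values of $\max_{t\ge0}\{\log(1+t)-(t^2+kt)/2\}$ at $k=1$ and $k=0$.

### D. Proof of Theorem 4

For each $j$, the map $\Gamma g_j$ is 1-Lipschitz, so $y\mapsto y\pm\Gamma g_j(y)/8$ is injective. The eigenvalues of $\Gamma\nabla g_j$ lie in $[0,1]$. By concavity of the logarithm,
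$$\log\det(I\pm\Gamma\nabla g_j/8)\ge\nu_j\log(1\pm1/8).$$
Put $W_j=Z^T\Gamma g_j$ and $\Lambda'=\log(K/\beta)$. Apply Lemma 1 with each sign and take a union bound over $j$. With probability at least $1-\alpha$,
$$W_j\ge B_j\quad\text{for all }j. \tag{13}$$
With probability at least $1-\beta$, for all $j$,
$$W_j\le1.07\nu_j+q_j/16+8\Lambda'\le1.14B_j+0.134q_j+9.12\Lambda+8\Lambda'. \tag{14}$$

The estimate $Y-cg_j$ reduces the SL loss by $2cW_j-c^2q_j$. Under (13), this is nonnegative for the chosen $c$, which proves safety.

Now assume (14), and compare the output with the selected fit.

- If $c=1$, they coincide.
- If $c=1/2$, then $B_j<q_j/2$. The excess loss is $W_j-3q_j/4\le9.12\Lambda+8\Lambda'$.
- If $c=0$, then $B_j<q_j/4$. The excess loss is $2W_j-q_j\le19\Lambda+16\Lambda'$.

This proves the probability bound. Integrating it bounds the excess risk by $19\Lambda+16\log K+16\le35\Lambda+16$. ∎
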